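\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Sharp Complexity of Minimum-Norm Direction Methods\\ for Convex Optimization with Many Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best worst-case order of convergence of deterministic methods that see a smooth convex multiobjective problem only through its steepest descent direction, when the numbers of objectives and variables are unrestricted. For every such method making $N$ evaluations, there is a problem with $N+2$ objectives in $5N+7$ variables on which the merit function stays above $10^{-8}LR^2/N$. Here $L$ is the Lipschitz constant of the gradients and $R$ bounds the radius of the initial level set. Plain steepest descent matches this up to an absolute constant. Thus momentum, normalized-gradient corrections, restarts and long steps cannot gain even a logarithmic factor, although placing the momentum inside the direction subproblem is known to give $O(1/N^2)$. For iterates confined to a prescribed ball, and with a larger finite number of objectives, the bound also holds for strongly convex objectives, with function values, and with arbitrary line searches in the span of past directions, even when those directions are formed from normalized gradients. The proof realizes a rotating linear field as part of the steepest descent field of convex objectives.
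\end{abstract}

\section{Introduction}
Let $f_1,\dots,f_m$ be convex functions with Lipschitz gradients on the Euclidean space $\R^n$. Our subject is the problem
\begin{equation}\label{eq:MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x))^\top. \tag{MOP}
\end{equation}
We write
\[
C(x):=\conv\{\nabla f_1(x),\dots,\nabla f_m(x)\},\qquad u(x):=\proj_{C(x)}(0).
\]
The vector $-u(x)$ is the multiobjective steepest descent direction \cite{FS}, also called the MGDA direction \cite{Des}. Since $u=\nabla f_1$ when $m=1$, any scalar first-order method extends to \eqref{eq:MOP} by substituting $u$ for the gradient. The known accelerated multiobjective methods are not obtained in this way. We first review both kinds of methods and then state the question that separates them.

\subsection{Methods and flows driven by the steepest descent direction}
Multiobjective steepest descent has the rate $O(1/k)$ on convex problems, with a constant independent of $m$ and $n$ \cite{TFYrate}. Many methods try to improve on it by combining several values of $u$. Examples are nonlinear conjugate gradient methods \cite{LP}, memory gradient methods \cite{CYZ} and subspace minimization methods \cite{HL}. Others normalize the individual gradients before projecting \cite{Yang,YinB}.

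In continuous time, Attouch and Garrigos \cite{AG} studied
\begin{equation}\label{eq:IMOG}
\ddot x(t)+\alpha\dot x(t)+u(x(t))=0. \tag{IMOG}
\end{equation}
Their convergence theorem needs $\alpha^2>L$, which excludes the vanishing damping behind Nesterov's method. El Moudden and El Mouatasim \cite{EE} combined Nesterov's extrapolation with $u$. As noted in \cite[Section 2.3]{SP}, their $O(1/k^2)$ bound assumes that the weights defining $u$ are eventually constant.

\subsection{Accelerated methods with a shifted projection}
Tanabe et al.\ \cite{TFYacc} and Sonntag and Peitz \cite{SP} obtained the rate $O(1/k^2)$, uniformly in $m$, by changing the subproblem. In \cite{SP} the point projected onto $C$ is the momentum instead of the origin. Yin \cite{Yin} combined this device with the normalized gradient correction of Wang et al.\ \cite{WJW}. With stepsize $s$, the resulting iteration is
\begin{equation}\label{eq:MFISC}
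\left\{\begin{aligned}
\pi_k&=\frac{k-1}{k+\alpha-1}(x_k-x_{k-1})-\frac{\alpha-3}{k+\alpha-1}\frac{\|x_k-x_{k-1}\|}{\|u(x_k)\|}\,u(x_k),\\
y_k&=x_k+\pi_k,\qquad x_{k+1}=y_k-s\,\proj_{C(y_k)}(\pi_k/s),
\end{aligned}\right. \tag{MFISC}
\end{equation}
for which the rate $O(\ln^2k/k^2)$ is given in \cite{Yin}.

\subsection{Motivation}
The scheme \eqref{eq:MFISC} uses both projections side by side. In \cite{Yin} the shifted one is adopted to make the analysis possible, and the cost of two quadratic programs per iteration is named as the point to be improved. It is therefore natural to replace the shifted projection by $u(y_k)$, and to hope that the normalized correction, or a better design of the momentum, preserves the acceleration.

\emph{How much faster than steepest descent can a method be if the only projection it uses is $u$?}

Scalar examples cannot show that acceleration fails, because for $m=1$ Nesterov's method is of this type \cite{Nes}. Even a good choice of stepsizes beats $1/k$ in that case \cite{AP}. The closest multiobjective result that we know of in the literature is due to Sampaio \cite{Sam}. It uses scalar quadratics to obtain an $\Omega(1/k)$ stationarity bound for a class of one-step methods with predetermined stepsizes, and that class allows neither momentum nor adaptivity.

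\subsection{Contributions}
We show that, uniformly in $m$ and $n$, the possible gain is at most a constant factor.
\begin{itemize}
\item We construct convex objectives whose steepest descent field consists of one scalar component and a prescribed normal linear map. The eigenvalues may be any nonzero points of $\{\zeta\in\CC:|\zeta|^{3/2}\le\re\zeta\}$, and the Lipschitz constant of the gradients does not depend on them (Theorem~\ref{thm:real}).
\item We prove the lower bound $\Omega(LR^2/N)$ for every deterministic method using $N$ values of $u$, provided that $m\ge N+2$ and $n\ge5N+7$. No span condition or bound on the iterates is assumed (Theorem~\ref{thm:main}). This identifies the minimax order (Corollary~\ref{cor:minimax}).
\item For iterates in a prescribed ball and a sufficiently large finite $m$, we extend the bound to function values, arbitrary line searches and strongly convex objectives (Theorem~\ref{thm:span}), and to normalized gradients (Corollary~\ref{cor:bal}).
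\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case order of the merit function after $N$ direction subproblems, with $m$ and $n$ unrestricted.}
\smallskip
\begin{tabular}{l|l|c}
\hline
&\textbf{Methods}&\textbf{Rate}\\ \hline
\cite{TFYrate}&steepest descent&$O(1/N)$\\
Theorem~\ref{thm:main}&all deterministic methods using $u$&$\Omega(1/N)$\\
Theorem~\ref{thm:span}&with values or line searches, iterates in a ball&$\Omega(1/N)$\\
Corollary~\ref{cor:bal}&span of normalized directions, iterates in a ball&$\Omega(1/N)$\\
\cite{SP,TFYacc}&momentum inside the subproblem&$O(1/N^2)$\\ \hline
\end{tabular}
\end{table}

Several of our tools are classical. The relation between the shape of a spectrum and polynomial acceleration is surveyed in \cite{DTT} and was applied to games in \cite{Azi}. Chains of subspaces and the adaptive choice of an isometry go back to Nemirovski and Nesterov \cite{Nem,Nes}; see also \cite{CDHS}. The new steps are the realization of a rotating field by convex objectives and its reduction to finitely many objectives. In all our examples $m$ grows with $N$, and we make no claim about the limit $N\to\infty$ with $m$ fixed.

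\subsection{Organization}
Section~\ref{sec:pre} fixes the problem class and the classes of methods. Section~\ref{sec:real} constructs the objectives, Section~\ref{sec:model} chooses a spectrum and analyzes the resulting problem, and Section~\ref{sec:lower} proves the lower bounds. Two technical proofs are placed in the appendices.

\section{Preliminary}\label{sec:pre}
\subsection{Notation}
Inequalities between vectors hold componentwise, $a_+=\max\{a,0\}$, and $\bar B(x,r)$ is a closed ball. We regard $\CC^d$ as a real Euclidean space with $\ip{a}{b}=\re\sum_j\bar a_jb_j$. Spans and gradients refer to this real structure. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\subsection{Pareto optimality and merit function}
A point $x$ is weakly Pareto optimal if no $x'$ satisfies $F(x')<F(x)$. For convex objectives this is equivalent to $u(x)=0$. It is also equivalent to the vanishing of the nonnegative merit function \cite{TFYmerit}
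\[
\varphi(x):=\sup_{x'\in\R^n}\min_{1\le i\le m}\big(f_i(x)-f_i(x')\big).
\]
The supremum may be restricted to $\{x':F(x')\le F(x)\}$. By the projection theorem, a vector $w\in C(x)$ equals $u(x)$ if and only if
\begin{equation}\label{eq:proj}
\ip{\nabla f_i(x)-w}{w}\ge0,\qquad i=1,\dots,m.
\end{equation}

\subsection{Assumption}
Fix $L,R>0$ and a starting point $x_0$. Let $\mathcal F(L,R)$ be the class of problems satisfying the following two conditions.
\begin{assum}
Every $f_i$ is convex and $L$-smooth, and has bounded level sets.
\end{assum}
\begin{assum}
The level set $\{x:F(x)\le F(x_0)\}$ is contained in $\bar B(x_0,R)$.
\end{assum}
These conditions imply the standing assumptions of \cite{Yin}. We compare our lower bounds with the following known result.

\begin{thm}\label{thm:upper}
If $F\in\mathcal F(L,R)$ and $x_{k+1}=x_k-u(x_k)/(2L)$, then $\varphi(x_N)\le LR^2/N$ for all $N\ge1$.
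\end{thm}
\begin{proof}
See \cite[Theorem 5.2 and Remark 5.3]{TFYrate}, with $\ell=2L$ and no nonsmooth terms.
\end{proof}

\subsection{Classes of methods}
We list as $x_0,\dots,x_{N-1}$ all points at which $u$ is evaluated, including auxiliary points such as $y_k$. The output is $x_N$.

\begin{definition}\leavevmode
\begin{itemize}
\item[(i)] A \emph{direction method} is given by arbitrary maps $\mathcal A_k$ with $x_k=\mathcal A_k(u(x_0),\dots,u(x_{k-1}))$ for $1\le k\le N$. The maps may depend on $m,n,L,R,N$ and $x_0$.
\item[(ii)] In a \emph{direction--value method}, $\mathcal A_k$ also receives $F(x_0),\dots,F(x_{k-1})$.
\item[(iii)] A \emph{span sequence} satisfies $x_k\in x_0+\spn\{u(x_0),\dots,u(x_{k-1})\}$ for $1\le k\le N$. Its coefficients may be random or chosen with complete knowledge of $F$.
\end{itemize}
\end{definition}

\section{Existence of convex objectives with a rotating field}\label{sec:real}
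Define
\[
\Sigma:=\{\zeta\in\CC:|\zeta|^{3/2}\le\re\zeta\}.
\]
This set is convex and contains $[0,1]$. Its elements satisfy $|\zeta|\le1$, and hence $|\zeta|^2\le\re\zeta$. Throughout this section we fix $\zeta_1,\dots,\zeta_d\in\Sigma\setminus\{0\}$, put $r_j=\re\zeta_j$ and $J=\operatorname{diag}(\zeta_1,\dots,\zeta_d)$, and fix $\mu\in[0,\min_jr_j]$. For $z=(s,v)$ in $E:=\R\times\CC^d$, let
\[
\gamma(v):=3\sqrt{\ip{v}{Jv}}=3\Big(\sum_jr_j|v_j|^2\Big)^{1/2},\qquad w(s,v):=\big(\mu s-\gamma(v),\,Jv\big).
\]
Since $|\zeta_j-\mu|^2\le|\zeta_j|^2\le r_j$, we have
\begin{equation}\label{eq:Jv}
\|(J-\mu)v\|\le\|Jv\|\le\gamma(v)/3.
\end{equation}

We want $w$ to be a steepest descent field. By \eqref{eq:proj}, each point needs a convex function whose gradient equals $w$ there and which decreases at a rate of at least $\|w\|^2$ along $\dot z=-w(z)$. Along this flow every $v_j$ spirals inward. Suppose that the function is attached to $v=y$. Once $v$ has moved inward from $y$, the speed $\gamma(v)$ is smaller than $\gamma(y)$, and a linear term in $s$ supplies the required decrease. Elsewhere the decrease will come from squared distances to discs that the spiral cannot leave.

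\subsection{Invariant discs}
For $\theta,a,b\in\CC$ put
\[
q_{\theta,b}(a):=|a-\theta b|^2-|1-\theta|^2|b|^2,\qquad
h_{\theta,b}(a):=\tfrac12\big(|a-\theta b|-|1-\theta||b|\big)_+^2 .
\]
Thus $h_{\theta,b}$ is half the squared distance to the closed disc with center $\theta b$ whose boundary passes through $b$. It is convex and $1$-smooth, and $\nabla h_{\theta,b}(a)$ is continuous in $(a,b)$.

\begin{lem}\label{lem:disc}
Let $r=\re\zeta>0$ and $|\theta|\le r/(3|\zeta|)$. Then $h_{\theta,b}(0)=h_{\theta,b}(b)=0$, and
\[
\ip{\nabla h_{\theta,b}(a)}{\zeta a}\ge\frac r4\,\big(q_{\theta,b}(a)\big)_+\qquad\text{for all }a\in\CC.
\]
\end{lem}
\begin{proof}
We have $|\theta|\le1/3$ and $|1-\theta|\ge2/3$, so the disc contains $0$ and $b$. On the disc both sides of the inequality vanish. Outside it, put $\eta=a-\theta b$ and $\varrho=|1-\theta||b|$. Then $|\eta|>\varrho\ge\frac23|b|$ and
\[
\ip{\eta}{\zeta a}=r|\eta|^2+\ip{\eta}{\zeta\theta b}\ge r|\eta|^2-\frac r3|\eta||b|\ge\frac r2|\eta|^2 .
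\]
Since $\nabla h_{\theta,b}(a)=(1-\varrho/|\eta|)\eta$, the left side of the claim is at least $\frac r2|\eta|(|\eta|-\varrho)\ge\frac r4(|\eta|^2-\varrho^2)$.
\end{proof}

For $1\le j\le d$ and $t\ge3/2$, define
\[
c_j:=(\bar\zeta_j-\mu)\zeta_j,\qquad \alpha_j(t):=tr_j+\re c_j,\qquad \theta_j(t):=\frac{\bar c_j}{2\alpha_j(t)},
\]
\[
Q_{j,t}(a,b):=tr_j\big(|a|^2-|b|^2\big)+\ip{(\zeta_j-\mu)(a-b)}{\zeta_ja}.
\]

\begin{lem}\label{lem:Q}
We have $tr_j\le\alpha_j(t)\le(t+1)r_j$ and $|\theta_j(t)|\le r_j/(3|\zeta_j|)$. Moreover,
\[
Q_{j,t}(a,b)=\alpha_j(t)\,q_{\theta_j(t),b}(a).
\]
\end{lem}
\begin{proof}
We drop the index $j$. The bounds on $\alpha(t)$ follow from $\re c=|\zeta|^2-\mu r\ge0$ and $|c|\le|\zeta|^2\le r$. Consequently
\[
|\theta(t)|\le\frac{|\zeta|^2}{3r}\le\frac{r}{3|\zeta|},
\]
where the last inequality is exactly the condition $\zeta\in\Sigma$. As functions of $a$, both sides of the identity equal $\alpha(t)|a|^2-\re(c\bar ba)$ plus a constant, and both vanish at $a=b$.
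\end{proof}

\subsection{The objectives}
Set $\theta_{j1}=\theta_j(3/2)$, $\theta_{j2}=\theta_j(14)$ and $\theta_{j3}=r_j/(3|\zeta_j|)$. Lemma~\ref{lem:disc} applies to all three.

\begin{definition}
For $y\in\CC^d$, let
\[
\Phi_y(v):=60\sum_{j=1}^d\sum_{l=1}^3h_{\theta_{jl},y_j}(v_j),\qquad
f_y(z):=\frac\mu2\|z\|^2-\gamma(y)s+\ip{(J-\mu)y}{v}+\Phi_y(v).
\]
\end{definition}

\begin{thm}\label{thm:real}
For every $y\in\CC^d$ the following hold.
\begin{itemize}
\item[(i)] $f_y$ is $181$-smooth and $f_y-\frac\mu2\|\cdot\|^2$ is convex.
\item[(ii)] $\nabla f_y(s,y)=w(s,y)$ for all $s\in\R$.
\item[(iii)] If $z=(s,v)$ satisfies $v\notin\{0,y\}$ and $\mu|s|\le\gamma(v)/2$, then $\ip{\nabla f_y(z)-w(z)}{w(z)}>0$.
\end{itemize}
\end{thm}
\begin{proof}
The function $\Phi_y$ is convex and $180$-smooth, $\nabla\Phi_y(y)=0$, and $\mu\le1$. This gives (i) and (ii). For (iii), put $\Gamma=\gamma(v)-\mu s$, so that $\gamma(v)/2\le\Gamma\le3\gamma(v)/2$. The quantity to be estimated is
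\[
S=\big(\gamma(y)-\gamma(v)\big)\Gamma-\ip{(J-\mu)(v-y)}{Jv}+\ip{\nabla\Phi_y(v)}{Jv}.
\]
Its last term is nonnegative by Lemma~\ref{lem:disc}. If $\gamma(y)\ge2\gamma(v)$, then \eqref{eq:Jv} gives
\[
S\ge\tfrac12\big(\gamma(y)-\gamma(v)\big)\gamma(v)-\tfrac19\big(\gamma(y)+\gamma(v)\big)\gamma(v)
=\tfrac1{18}\gamma(v)\big(7\gamma(y)-11\gamma(v)\big)>0 .
\]

Now let $\gamma(y)<2\gamma(v)$. Then $t:=9\Gamma/(\gamma(v)+\gamma(y))$ lies in the open interval $(3/2,14)$, and
$(\gamma(y)-\gamma(v))\Gamma=t\sum_jr_j(|y_j|^2-|v_j|^2)$. Hence
\[
S=\ip{\nabla\Phi_y(v)}{Jv}-\sum_jQ_{j,t}(v_j,y_j).
\]
Write $A_j=Q_{j,3/2}(v_j,y_j)$ and $B_j=Q_{j,14}(v_j,y_j)$. Since $Q_{j,t}$ is affine in $t$, there is $\lambda\in(0,1)$ with $Q_{j,t}(v_j,y_j)=\lambda A_j+(1-\lambda)B_j$ for all $j$. Both $\alpha_j(3/2)$ and $\alpha_j(14)$ are at most $15r_j$. Lemmas~\ref{lem:disc} and~\ref{lem:Q} therefore give
\[
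S\ge\sum_j\Big[\big((A_j)_+-\lambda A_j\big)+\big((B_j)_+-(1-\lambda)B_j\big)+15r_j\big(q_{\theta_{j3},y_j}(v_j)\big)_+\Big].
\]
Each of the three terms in the bracket is nonnegative. Suppose that all of them vanish for some $j$. Then $A_j=B_j=0$, and subtracting gives $|v_j|=|y_j|$. For real $\theta$ we have
\[
q_{\theta,b}(a)=(1-\theta)\big(|a|^2-|b|^2\big)+\theta|a-b|^2,
\]
so the vanishing of the third term forces $v_j=y_j$. Since $v\ne y$, at least one bracket is positive.
\end{proof}

\section{Analysis of the model problem}\label{sec:model}
Fix $N\ge1$ and put
\[
\delta:=(60N)^{-1/2}<1/7,\qquad L_0:=200,\qquad R_0:=17/\delta .
\]

\subsection{A spectrum on which polynomials gain only a constant}
The boundary of $\Sigma$ is tangent to the imaginary axis at the origin. The next lemma shows that this contact is close enough to prevent any acceleration.

\begin{lem}\label{lem:spec}
There exist $d\le2N+3$, points $\zeta_1,\dots,\zeta_d\in\Sigma$ with $\re\zeta_j\ge\delta^2$, and a unit vector $\xi\in\CC^d$ such that $\|P(J)\xi\|>1/3$ for every polynomial $P$ with $\deg P\le N$ and $P(0)=1$.
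\end{lem}
\begin{proof}
For $0<|\omega|\le1$, let
\[
\Lambda(\omega):=(1-\omega^{-1})\big(1+\sqrt{1-\omega}\,\big),
\]
with the principal square root. On the unit circle write $1-\omega^{-1}=ae^{i\beta}$ with $0\le a\le2$ and $|\beta|\le\pi/2$. Then $1-\omega=ae^{-i\beta}$ and $\Lambda(\omega)=ae^{i\beta}+a^{3/2}e^{i\beta/2}$. Hence
\[
\re\Lambda(\omega)\ge a^{3/2}/\sqrt2,\qquad|\Lambda(\omega)|\le(1+\sqrt2)a .
\]
Because $2(1+\sqrt2)^3<30$, it follows that $\Lambda(\omega)/30\in\Sigma$ for $|\omega|=1$.

Let $\omega_0=N/(N+1)$. Then $-\Lambda(\omega_0)\in[1/N,2]$. Define $\Psi(\omega)=(\Lambda(\omega)-\Lambda(\omega_0))/60$. On the unit circle, $\Psi(\omega)$ is the midpoint of two points of $\Sigma$. Thus $\Psi(\omega)\in\Sigma$, and also $\re\Psi(\omega)\ge1/(60N)=\delta^2$.

For $0\le k\le N$, the function $\omega^N\Psi(\omega)^k$ extends holomorphically to the open unit disc and continuously to its closure. By the Poisson formula, the vector of these $N+1$ functions at $\omega_0$ lies in the convex hull of its values on the circle. We apply Carath\'eodory's theorem in $\CC^{N+1}\cong\R^{2N+2}$ and use $\Psi(\omega_0)=0$. This gives $d\le2N+3$ points $\omega_1,\dots,\omega_d$ on the circle and weights $\nu_j\ge0$ with sum $1$ such that
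\[
\sum_{j=1}^d\nu_j\,\omega_j^N\,P(\Psi(\omega_j))=\omega_0^N\,P(0)\qquad\text{whenever }\deg P\le N .
\]
Take $\zeta_j=\Psi(\omega_j)$ and $\xi_j=\sqrt{\nu_j}$. If $P(0)=1$, the Cauchy--Schwarz inequality yields $\|P(J)\xi\|\ge\omega_0^N>1/e>1/3$.
\end{proof}

From now on $J$ and $\xi$ are those of Lemma~\ref{lem:spec}, and $0\le\mu\le\delta^2$. Thus $D:=\dim E\le4N+7$. Put
\[
z_0:=(0,\xi),\qquad K_k:=\spn\{J\xi,\dots,J^k\xi\},\qquad V_k:=\R\times K_k,
\]
with $K_0=\{0\}$. The definition of $w$ and Lemma~\ref{lem:spec} give
\begin{gather}
w(z_0+V_k)\subseteq V_{k+1},\label{eq:chain}\\
\|v\|>1/3\quad\text{and}\quad\gamma(v)\ge3\delta\|v\|>\delta\qquad\text{for all }v\in\xi+K_N.\label{eq:far}
\end{gather}
The vectors $J\xi,\dots,J^N\xi$ are linearly independent. Otherwise some $K_k$ with $1\le k<N$ would be invariant under the invertible map $J$, and would then contain $\xi$, contrary to \eqref{eq:far}. We fix an orthonormal basis $e_0,\dots,e_{D-1}$ of $E$ with $V_k=\spn\{e_0,\dots,e_k\}$ for $k\le N$.

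\subsection{Level set and merit function}
One more objective is needed to bound the level set. Let
\[
f_*(z):=\frac\mu2\|z\|^2+\delta s+15\|v\|^2,\qquad Z:=\{(s,v)\in z_0+V_N:\ \mu|s|\le\delta/2\}.
\]

\begin{lem}\label{lem:dom}
Let $z=(s,v)\in Z$ and $i\in\CC^d\cup\{*\}$. Then $\|w(z)\|\ge\delta/2$ and
\[
\ip{\nabla f_i(z)-w(z)}{w(z)}\ge0 .
\]
Equality holds only for $i=v$, and in that case $\nabla f_i(z)=w(z)$.
\end{lem}
\begin{proof}
By \eqref{eq:far}, $\mu|s|\le\gamma(v)/2$. Hence $\|w(z)\|\ge\gamma(v)/2\ge\delta/2$, and Theorem~\ref{thm:real} covers all $i\in\CC^d$. For $i=*$, \eqref{eq:Jv} shows that the inner product equals
\[
-(\delta+\gamma(v))(\gamma(v)-\mu s)+(30+\mu)\frac{\gamma(v)^2}9-\|Jv\|^2\ \ge\ \Big(\frac{29}9-3\Big)\gamma(v)^2>0 .\qedhere
\]
\end{proof}

\begin{definition}\label{def:adm}
A finite family $\mathcal G$ of functions on $E$ is \emph{admissible} if it contains $f_*$ and $f_\xi$, and each member has the form $f_i+\ip{b}{\cdot}$ with $i\in(\xi+K_N)\cup\{*\}$ and $\|b\|\le\delta/20$. Given a linear isometry $U:E\to\R^n$, the \emph{lifted problem} has the starting point $x_0=0$ and the objectives
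\[
\hat f(x):=f(z_0+U^\top x)+15\|x^\perp\|^2\quad(f\in\mathcal G),\qquad x^\perp:=x-UU^\top x .
\]
\end{definition}

Let $u_{\mathcal G}(z)$ be the element of least norm in $\conv\{\nabla f(z):f\in\mathcal G\}$. Since $x^\perp$ is orthogonal to the range of $U$, the lifted problem has
\begin{equation}\label{eq:lift}
u(x)=U\,u_{\mathcal G}(z_0+U^\top x)+30\,x^\perp .
\end{equation}

\begin{lem}\label{lem:est}
Every lifted problem has the following properties.
\begin{itemize}
\item[(i)] Its objectives are convex and $181$-smooth. They are $\mu$-strongly convex if $\mu>0$.
\item[(ii)] Its initial level set lies in $\bar B(0,R_0)$, and $\varphi(0)\le16$.
\item[(iii)] If $z_0+U^\top x\in Z$, then $\|u(x)\|\ge\delta/3$. Moreover, some $x'\in x+U(E)$ satisfies $\hat f(x)-\hat f(x')\ge1/20$ for all $f\in\mathcal G$.
\end{itemize}
\end{lem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:real}(i) and the formula for $f_*$. For the rest, write $z=(s,v)=z_0+U^\top x$.

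(ii) Let $x$ belong to the level set. Then $f_\xi(z)\le f_\xi(z_0)$, and $\nabla f_\xi(z_0)=(-\gamma(\xi),J\xi)$. Convexity and \eqref{eq:Jv} give $s\ge-\|v-\xi\|/3\ge-(\|v\|+1)/3$. The inequality $\hat f_*(x)\le\hat f_*(0)$ gives
\[
\delta s+15\|v\|^2+15\|x^\perp\|^2\le15.5 .
\]
These two estimates imply $\|v\|\le2$, and then $-1\le s\le15.5/\delta$ and $\|x^\perp\|\le2$. Therefore $\|x\|\le15.5/\delta+5\le R_0$. Also $\hat f_*(0)-\hat f_*(x)\le15.5+\delta\le16$, which bounds $\varphi(0)$.

(iii) By Lemma~\ref{lem:dom}, every $g\in C(x)$ satisfies $\ip{g}{Uw(z)}\ge\|w(z)\|(\|w(z)\|-\delta/20)$. Hence $\|u(x)\|\ge\delta/2-\delta/20\ge\delta/3$. Next, put
\[
v':=\Big(1-\frac1{3\|v\|}\Big)v,\qquad z':=\Big(s+\frac1{2\delta},\,v'\Big),\qquad x':=x+U(z'-z).
\]
By \eqref{eq:far}, $v'$ lies on the segment $[0,v]$. Each $\Phi_y$ is convex and nonnegative and vanishes at $0$, so $\Phi_y(v')\le\Phi_y(v)$. Furthermore,
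\[
\frac\mu2\big(\|z'\|^2-\|z\|^2\big)\le\frac{\mu|s|}{2\delta}+\frac{\mu}{8\delta^2}\le\frac38 .
\]
For $y\in\xi+K_N$, the estimates \eqref{eq:Jv} and \eqref{eq:far} now give
\[
f_y(z)-f_y(z')\ge-\frac38+\gamma(y)\Big(\frac1{2\delta}-\frac19\Big)\ge\frac18-\frac\delta9\ge\frac1{10}.
\]
Similarly,
\[
f_*(z)-f_*(z')\ge-\frac38-\frac12+15\Big(\frac23\|v\|-\frac19\Big)\ge\frac1{10}.
\]
Since $\|z'-z\|\le1/\delta$, a linear term with $\|b\|\le\delta/20$ changes these differences by at most $1/20$. Finally, $x'$ and $x$ have the same component orthogonal to the range of $U$.
\end{proof}

\section{Lower bounds for algorithms}\label{sec:lower}
The theorems of this section have the common conclusion
\begin{equation}\label{eq:LB}
\varphi(x_k)\ge10^{-8}\,\frac{LR^2}{N},\qquad
\|u(x_k)\|\ge10^{-6}\,\frac{LR}{N},\qquad
\varphi(x_k)\ge\frac{\varphi(x_0)}{320}\qquad(0\le k\le N). \tag{LB}
\end{equation}
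The second inequality concerns the stopping criterion used in \cite{Yin}.

All statements are invariant under translations and under rescaling of the variables and of $F$. In the proofs we therefore take $x_0=0$, $L=L_0$ and $R=R_0$. Then $LR^2/N=3\,468\,000$ and $LR/N=204\,000\,\delta$. So \eqref{eq:LB} follows from
\begin{equation}\label{eq:LB0}
\varphi(x_k)\ge1/20,\qquad\|u(x_k)\|\ge\delta/3,\qquad\varphi(x_0)\le16 .
\end{equation}

\subsection{Arbitrary deterministic methods}
\begin{thm}\label{thm:main}
Let $N\ge1$, $m\ge N+2$ and $n\ge5N+7$. For every direction method there is $F:\R^n\to\R^m$ in $\mathcal F(L,R)$ on which its iterates satisfy \eqref{eq:LB}.
\end{thm}
\begin{proof}
Take $\mu=0$, so that $Z=z_0+V_N$. We choose orthonormal vectors $a_0,a_1,\dots$ in $\R^n$ while the method runs, starting with any unit vector $a_0$. Once $x_0,\dots,x_k$ and $a_0,\dots,a_k$ are known, set
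\[
z_k:=z_0+\sum_{l\le k}\ip{a_l}{x_k}e_l\in z_0+V_k,\qquad p_k:=x_k-\sum_{l\le k}\ip{a_l}{x_k}a_l .
\]
If $k<N$, choose a unit vector $a_{k+1}$ orthogonal to $a_0,\dots,a_k,x_1,\dots,x_k$, and give the method the answer
\begin{equation}\label{eq:answer}
\sum_{l\le k+1}\ip{w(z_k)}{e_l}a_l+30\,p_k .
\end{equation}
This determines $x_{k+1}$. After $x_N$ has been produced, choose the remaining orthonormal vectors $a_l$, $N<l<D$, orthogonal to $x_1,\dots,x_N$. All these choices are possible because $n\ge D+N$. Define $Ue_l=a_l$. Since $a_l\perp x_k$ for $l>k$, we have $z_0+U^\top x_k=z_k$ and $x_k^\perp=p_k$. By \eqref{eq:chain}, the answer \eqref{eq:answer} equals $Uw(z_k)+30x_k^\perp$.

Write $z_k=(s_k,v^k)$ and let $\mathcal G=\{f_*,f_{v^0},\dots,f_{v^N}\}$. This family is admissible because $v^0=\xi$. Lemma~\ref{lem:dom} and \eqref{eq:proj} give $u_{\mathcal G}(z_k)=w(z_k)$. By \eqref{eq:lift}, our answers were the true vectors $u(x_k)$ of the lifted problem. The method thus generates $x_0,\dots,x_N$ on that problem, and Lemma~\ref{lem:est} gives \eqref{eq:LB0}.

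It remains to make the level sets of the individual objectives bounded. Let $B$ be a closed ball containing all $x_k$ and the corresponding points $x_k'$ of Lemma~\ref{lem:est}(iii). Add $\frac12\operatorname{dist}(\cdot,B)^2$ to every objective. The objectives become coercive and remain $L_0$-smooth. Their values and gradients on $B$ do not change, and neither the initial level set nor $\varphi(0)$ increases. Finally, repeat objectives until there are exactly $m$.
\end{proof}

\begin{coro}\label{cor:minimax}
For $m\ge N+2$ and $n\ge5N+7$, with the infimum taken over all direction methods,
\[
10^{-8}\,\frac{LR^2}N\ \le\ \inf_{\mathcal A}\ \sup_{F\in\mathcal F(L,R)}\varphi(x_N)\ \le\ \frac{LR^2}N .
\]
\end{coro}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:main}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} applies to \eqref{eq:MFISC} with $u(y_k)$ in place of the shifted projection, for any choice of its coefficients. It also applies to all explicit discretizations of \eqref{eq:IMOG} with arbitrary damping, to all stepsize schedules, and to all deterministic restart rules based on the iterates and directions. None of these has a rate $o(1/N)$ uniformly in $m$ and $n$.
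\end{remark}

\subsection{Function values, line searches and strong convexity}
In Theorem~\ref{thm:main} the objectives are selected after the run, which is not possible if the method sees their values. The next lemma provides one finite family that works for all runs in a ball. Fix $\rho\ge1$ and set
\[
\mu:=\frac{\delta^2}{34\rho},\qquad X_k:=(z_0+V_k)\cap\bar B(z_0,\rho R_0),\quad0\le k\le N .
\]
Since $\mu\rho R_0=\delta/2$, we have $X_k\subseteq Z$.

\begin{lem}\label{lem:finite}
There is an admissible family $\mathcal G$, depending only on $N$ and $\rho$, such that $u_{\mathcal G}(X_k)\subseteq V_{k+1}$ for $0\le k<N$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\begin{thm}\label{thm:span}
Let $N\ge1$ and $\rho\ge1$. There is a finite $m=m(N,\rho)$ for which the following hold. In both parts, $F\in\mathcal F(L,R)$ has $m$ objectives, each strongly convex with modulus $10^{-6}L/(\rho N)$.
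\begin{itemize}
\item[(i)] There is one such $F$, in at most $4N+7$ variables, for which every span sequence contained in $\bar B(x_0,\rho R)$ satisfies \eqref{eq:LB}.
\item[(ii)] Let $n\ge5N+7$. For every direction--value method whose maps $\mathcal A_k$ take values in $\bar B(x_0,\rho R)$, there is such an $F$ on which the iterates satisfy \eqref{eq:LB}.
\end{itemize}
\end{thm}
\begin{proof}
Let $\mathcal G$ be given by Lemma~\ref{lem:finite}, and let $m$ be its cardinality. We have $\mu/L_0=1/(408\,000\rho N)$. By Lemma~\ref{lem:est}, every lifted problem belongs to $\mathcal F(L_0,R_0)$ and has the stated modulus.

(i) Identify $E$ with $\R^D$ and take $U=I$. Lemma~\ref{lem:finite} and induction give $z_0+x_k\in X_k$ for $k\le N$. Lemma~\ref{lem:est} then yields \eqref{eq:LB0}.

(ii) Construct $U$ as in the proof of Theorem~\ref{thm:main}, with $u_{\mathcal G}$ in place of $w$ in \eqref{eq:answer}. Report in addition the values $f(z_k)+15\|p_k\|^2$ for $f\in\mathcal G$. Since $\|z_k-z_0\|\le\|x_k\|\le\rho R_0$, we have $z_k\in X_k$. By Lemma~\ref{lem:finite} and \eqref{eq:lift}, all answers are those of the lifted problem. Lemma~\ref{lem:est} again yields \eqref{eq:LB0}.
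\end{proof}

\begin{remark}
A sequence with $F(x_k)\le F(x_0)$ stays in $\bar B(x_0,R)$, so part (i) with $\rho=1$ covers every descent method that moves in the span of past steepest descent directions. This includes nonlinear conjugate gradient methods \cite{LP} with any conjugate parameter and any monotone line search. Trial points of the line search are unrestricted. For the condition number $\kappa=10^6N$, such a method needs more than $10^{-6}\kappa$ directions to bring the merit function below $\varphi(x_0)/320$. Hence no bound of order $\sqrt\kappa$ holds for these methods uniformly in $m$ and $n$.
\end{remark}

\subsection{Normalized gradients}
For $\psi:(0,\infty)\to(0,\infty)$, let $u_\psi(x)$ be the element of least norm in the convex hull of the vectors $\nabla f_i(x)/\psi(\|\nabla f_i(x)\|)$, defined where no gradient vanishes. The choice $\psi(t)=t+\eta$ with $\eta\ge0$ gives the balanced directions considered in \cite{YinB}.

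\begin{coro}\label{cor:bal}
Let $N\ge1$ and $\rho\ge1$. There is $F\in\mathcal F(L,R)$, with $2m(N,\rho)$ objectives that are strongly convex with modulus $10^{-6}L/(\rho N)$, having the following property. For every $\psi$, each sequence in $\bar B(x_0,\rho R)$ with
\[
x_k\in x_0+\spn\{u_\psi(x_0),\dots,u_\psi(x_{k-1})\},\qquad1\le k\le N,
\]
satisfies \eqref{eq:LB}.
\end{coro}
\begin{proof}
See Appendix~\ref{app:bal}.
\end{proof}

\section{Conclusion}
When the numbers of objectives and variables are unrestricted, the minimax rate of deterministic methods using only $\proj_{C(x)}(0)$ is $\Theta(LR^2/N)$, and steepest descent attains it. For iterates in a prescribed ball, function values and line searches do not improve this order, and neither does moving in the span of directions formed from normalized gradients. Of the two quadratic programs in \eqref{eq:MFISC}, the shifted one suffices for acceleration by \cite{SP}, whereas the unshifted one alone gives at most a constant-factor gain in the worst case.

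Our examples need at least $N+2$ objectives, and we give no useful bound on $m(N,\rho)$. The results therefore do not determine the rate for fixed $m$. In the strongly convex case they concern a constant-factor reduction of the merit function, and do not determine how the complexity depends on smaller accuracies.

\appendix
\section{Proof of Lemma~\ref{lem:finite}}\label{app:finite}
We replace the continuum of objectives by a finite net. This perturbs the direction slightly, and we remove the unwanted components exactly by adding small linear functions of graded sizes.

Let $Y=\{v:(s,v)\in X_N\text{ for some }s\}$ and $\mathcal I=Y\cup\{*\}$, with $*$ an isolated point. The set $\mathcal I\times X_N$ is compact, and $(i,z)\mapsto\nabla f_i(z)$ is continuous on it. Put $W=\max_{X_N}\|w\|>0$.

\emph{Step 1: stability.} Fix $\eta>0$. By Lemma~\ref{lem:dom}, $\ip{\nabla f_i(z)-w(z)}{w(z)}$ is positive on the compact set of pairs $(i,z)$ with $\|\nabla f_i(z)-w(z)\|\ge\eta/2$, and nonnegative elsewhere. Hence there is $H>0$ such that
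\[
\|g-w(z)\|\le\eta/2+H\ip{g-w(z)}{w(z)}
\]
for all $z\in X_N$ and $g=\nabla f_i(z)$, $i\in\mathcal I$. This inequality is preserved by convex combinations of $g$. With $\varepsilon(\eta)=\eta/(2H)$ we obtain, for $z\in X_N$ and $g\in\conv\{\nabla f_i(z):i\in\mathcal I\}$,
\begin{equation}\label{eq:stab}
\ip{g-w(z)}{w(z)}\le\varepsilon(\eta)\quad\Longrightarrow\quad\|g-w(z)\|\le\eta .
\end{equation}

\emph{Step 2: the family.} Put $\tau_l=\delta/(20\sqrt D)$ for $l\ge N+1$, and define downward
\[
\tau_l=\min\Big\{\tau_{l+1},\ \frac{\varepsilon(\tau_{l+1})}{2\sqrt D\,W}\Big\},\qquad l=N,\dots,0 .
\]
Let $\mathcal B=\{b\in E:|\ip{b}{e_l}|\le\tau_l\text{ for }0\le l<D\}$. Its elements have norm at most $\delta/20$. By Theorem~\ref{thm:real}(ii) and uniform continuity, there is a finite set $Y'\subseteq Y$ containing $\xi$ such that each $z\in X_N$ has some $y\in Y'$ with $\|\nabla f_y(z)-w(z)\|\le\tau_0$. Let $\mathcal G$ consist of all functions $f_i+\ip{b}{\cdot}$, where $i\in Y'\cup\{*\}$ and $b$ is either $0$ or a vertex of $\mathcal B$. This family is admissible, and the convex hull of its gradients at $z$ is
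\[
\conv\{\nabla f_i(z):i\in Y'\cup\{*\}\}+\mathcal B .
\]

\emph{Step 3: exact cancellation.} Let $z\in X_k$ with $k<N$, and abbreviate $w=w(z)$. Write $u_{\mathcal G}(z)=g+b$ according to the last sum. The choice of $Y'$ gives $\|g+b\|\le\|w\|+\tau_0$. Since $w\in V_{k+1}$ by \eqref{eq:chain}, we also have $|\ip{b}{w}|\le\sqrt D\,\tau_{k+1}W$. Therefore
\[
\ip{g-w}{w}=\ip{g+b}{w}-\|w\|^2-\ip{b}{w}\le\tau_0W+\sqrt D\,\tau_{k+1}W\le\varepsilon(\tau_{k+2}).
\]
By \eqref{eq:stab}, $\|g-w\|\le\tau_{k+2}$. For $l\ge k+2$ we have $\ip{w}{e_l}=0$, and hence $|\ip{g}{e_l}|\le\tau_{k+2}\le\tau_l$. With $g$ fixed, $b$ minimizes $\|g+b\|$ over the box $\mathcal B$. This minimization separates over the coordinates, so $\ip{g+b}{e_l}=0$ for all $l\ge k+2$. Thus $u_{\mathcal G}(z)\in V_{k+1}$. \qed

\section{Proof of Corollary~\ref{cor:bal}}\label{app:bal}
We add one variable $\sigma$ so that all gradients have the same norm at the relevant points. Let $\mathcal G$ be the family of Lemma~\ref{lem:finite}, let $\Pi$ be the projection onto $\bar B(z_0,\rho R_0)$, and let $\chi$ be a smooth compactly supported probability density on $E$. Take $M$ larger than all gradient norms of $\mathcal G$ on this ball. For $f\in\mathcal G$, define
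\[
a_f(z):=\sqrt{M^2-\|\nabla f(\Pi z)\|^2},\qquad g_f(z,\sigma):=\sigma\int_Ea_f(z+\sigma\eta)\chi(\eta)\,d\eta .
\]
The Lipschitz constant of $a_f$ tends to $0$ as $M\to\infty$. Integration by parts gives
\[
\nabla g_f(z,\sigma)=\int_Ea_f(z+\sigma\eta)\,\Big(-\nabla\chi(\eta),\ \chi(\eta)-\operatorname{div}(\eta\chi(\eta))\Big)\,d\eta .
\]
Hence $\nabla g_f(z,0)=(0,a_f(z))$, and every $g_f$ is $(\mu/2)$-smooth once $M$ is large enough. Fix such an $M$, and consider the objectives
\[
f^\pm(z,\sigma):=f(z)+15\sigma^2\pm g_f(z,\sigma),\qquad f\in\mathcal G,
\]
with the starting point $(z_0,0)$. They are $L_0$-smooth and strongly convex with modulus $\mu/2\ge10^{-6}L_0/(\rho N)$.

Up to a translation, the averages $(f^++f^-)/2$ form a lifted problem in the sense of Definition~\ref{def:adm}. The initial level set of the new problem is contained in that of the averages, and its initial merit value is no larger. So Lemma~\ref{lem:est}(ii) carries over.

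At a point $(z,0)$ with $\|z-z_0\|\le\rho R_0$, we have $\nabla f^\pm=(\nabla f(z),\pm a_f(z))$. All these vectors have norm $M$. Their convex hull is symmetric in the last coordinate, so
\[
u(z,0)=(u_{\mathcal G}(z),0),\qquad u_\psi(z,0)=u(z,0)/\psi(M).
\]
By Lemma~\ref{lem:finite} and induction, the $k$th iterate lies in $X_k\times\{0\}$. Since $f^\pm(\cdot,0)=f$ on all of $E$, Lemma~\ref{lem:est}(iii) gives the remaining inequalities in \eqref{eq:LB0}. \qed

\end{document}
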